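\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
Limits of Attitude Tracking for a Two-Bladed Helicopter Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a small-scale helicopter can follow an attitude command. Exact tracking is known for the tip path plane model, which averages the hub moment over a revolution. We remove the averaging for a two-bladed rotor that turns at constant speed $\Omega$ relative to the fuselage and exerts its moment about the hinge line. The resulting lower bounds hold for every controller. The attitude and rate errors cannot both vanish unless the commanded moment about the blade span does. The attitude alone can be made to converge for every command, with bounded rates, if and only if the yaw inertia is strictly the largest or strictly the smallest principal inertia. If it is strictly intermediate and the command is nondegenerate, the least attitude error compatible with a large rate error $\rho$ is of exact order $\rho^{-4}$. For $\Omega\to\infty$ and vanishing rate error, we find the sharp constants in the rms errors of acceleration, rate and attitude, which have orders $1$, $\Omega^{-1}$ and $\Omega^{-2}$. The matching controllers are smooth and succeed from almost every initial state. They use the full state and unlimited blade pitch.
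\end{abstract}

\section{Introduction}

Aerobatic helicopters owe their agility to a stiff rotor hub, through which blade flapping exerts large moments on the fuselage. A tracking controller for such a vehicle has to account for the rotor. Raj, Banavar, Abhishek and Kothari \cite{raj1} couple a rigid body on $SO(3)$ to the first order tip path plane model of \cite{mettler}, and prove that every sufficiently smooth command can be tracked with locally exponentially vanishing error. Their later paper \cite{raj2} obtains almost global convergence and treats uncertainty.

It is natural to ask whether exact tracking survives the next refinement of the model, in which the blades are resolved. The vehicle flown in \cite{raj2} is an Align Trex 700, whose standard rotor has two blades. The flap hinges of two opposite blades are parallel. At each instant such a rotor therefore supplies a moment about one axis only, and it appears to supply two because this axis turns quickly.

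The twice-per-revolution hub moment of a two-bladed rotor is classical \cite{johnson}, as is the use of higher harmonic blade pitch to reduce vibration \cite{friedmann}. Chen and Hindson \cite{chen} study the limits that rotor dynamics place on the bandwidth of flight control loops. Crouch \cite{crouch} characterizes controllability of a rigid body with fewer than three body-fixed torques, while Lovera and Astolfi \cite{lovera} stabilize a spacecraft whose missing torque direction varies with time. Oscillatory inputs give sufficient conditions for approximate configuration tracking of underactuated mechanical systems \cite{martinez}, \cite{barbero}. To our knowledge, the least tracking error of a two-bladed helicopter over all controllers has not been determined.

In this article we bound that error from below for a blade-resolved model, and construct controllers that match the bounds. There are two regimes.

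At a fixed rotor speed, the missing moment can be replaced by the gyroscopic moment of a fast vibration, at the price of a rate error. If the yaw inertia is strictly extreme, we find the exact rate threshold above which the attitude error can be driven to zero. If it is strictly intermediate, as in the data of \cite{raj1}, the replacement fails at four blade positions in each revolution. A command that keeps requiring the missing moment at these positions then forces an attitude error of order $\rho^{-4}$, where $\rho$ is the permitted rate error. This order is attained.

At high rotor speed and small rate error, we find the sharp asymptotic root mean square (rms) errors. For example, the least error in angular acceleration is the rms commanded roll and pitch moment divided by $\sqrt{J_xJ_y}$. It does not decrease with the rotor speed.

Our constructions use vibrational control as in \cite{martinez}, a dither of growing frequency as in extremum seeking \cite{suttner}, and a volume argument in the spirit of Rantzer \cite{rantzer}. The proofs do not rely on results from those papers.

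Section II sets out the model. Section III derives the error dynamics and treats the two regimes, each with a lower bound followed by a controller. Section IV evaluates the bounds for the vehicle data and roll maneuver of \cite{raj1}.

\section{Helicopter Model}

The fuselage obeys
\begin{equation}\label{eq:body}
\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M,
\end{equation}
where $R\in SO(3)$, $\hat\omega x=\omega\times x$, and $J=\diag(J_x,J_y,J_z)$ is positive definite. The rotor turns about the body axis $z=(0,0,1)$ at a constant speed $\Omega>0$ relative to the fuselage. The blade span and the hinge line have the directions
\begin{equation*}
b=(\cos\Omega t,\sin\Omega t,0),\qquad n=(-\sin\Omega t,\cos\Omega t,0).
\end{equation*}
Thus $(b,n,z)$ is a right-handed frame and $\dot b=\Omega n$.

We keep the two sources of hub moment used in \cite{raj1}, the hub spring and the tilt of the thrust. For two blades both act about $n$. With $\beta$ the teeter angle and $K_\beta>0$ the equivalent stiffness,
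\begin{equation}\label{eq:moment}
M=m\,n+M_z\,z,\qquad m=2K_\beta\beta.
\end{equation}
If the rotor disc is tilted by a constant small rotation vector $\beta_0\perp z$, then $\beta=n\cdot\beta_0$. The mean of $m\,n$ over a revolution is then $K_\beta\beta_0$, which is the moment law of \cite{raj1}.

The teeter equation \cite{johnson} and the tail rotor equation have the form
\begin{equation}\label{eq:rotor}
\begin{split}
\ddot\beta+\tfrac{2}{\tau_m}\dot\beta+\nu^2\beta
 &=\tfrac{2\Omega}{\tau_m}\theta+\Phi(t,\omega,\dot\omega,\beta),\\
\tau_t\dot M_z+M_z&=K_t\theta_t.
\end{split}
\end{equation}
Here $\nu$ is the flap frequency, and the inputs are the differential blade pitch $\theta$ and the tail pitch $\theta_t$. The term $\Phi$ describes the effect of fuselage rotation and may be any smooth function. The inputs are unrestricted, so state feedback can assign $\ddot m$ and $\dot M_z$ freely.

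Whatever the inputs, \eqref{eq:moment} imposes the constraint
\begin{equation}\label{eq:constraint}
b\cdot(J\dot\omega+\omega\times J\omega)=0.
\end{equation}
We call a motion on $[0,\infty)$ \emph{feasible} if $\omega$ is $C^1$ and \eqref{eq:constraint} holds. The lower bounds use only feasibility, so they also cover dynamic, discontinuous and noncausal controllers. With three or more blades the hinge lines span the rotor plane and this constraint is absent.

\section{Attitude Tracking Limits}

A \emph{command} is a smooth curve $R_d:\mathbb R\to SO(3)$ whose body rate $\omega_d$ is bounded together with each of its derivatives. It requires the moment
\begin{equation*}
M_r=J\dot\omega_d+\omega_d\times J\omega_d.
\end{equation*}
Let $\mu$ be the projection of $M_r$ on the rotor plane. The \emph{defect} $\sigma=b\cdot M_r$ is the part that the rotor cannot supply. The tracking errors are
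\begin{equation*}
\eps=\norm{R-R_d},\qquad v=\omega-\omega_d,
\end{equation*}
with the operator norm. The error function of \cite{raj1}, \cite{lee} equals $\eps^2/2$, and their rate error differs from $v$ by at most $\eps|\omega_d|$.

Our controllers aim at a \emph{target} $R_*$, which is a command close to $R_d$, with rate $\omega_*$ and defect $\sigma_*$. Put
\begin{gather*}
E=R_*^TR,\qquad \psi=\tfrac12\tr(I-E),\\
e=\tfrac12(E-E^T)^\vee,\qquad B=\tfrac12\big((\tr E)I-E^T\big).
\end{gather*}
Then $|e|^2=\psi(2-\psi)$ and $\tr B=3-2\psi$. From $\dot E=E\hat\omega-\hat\omega_*E$ we get
\begin{equation}\label{eq:kin}
\dot\psi=e\cdot(\omega-\omega_*),\qquad
\dot e=B(\omega-\omega_*)+e\times\omega_*.
\end{equation}
When $R_*=R_d$, we have $|e|\le\eps$ and $\norm{B-I}\le\frac32\eps$, so that
\begin{equation}\label{eq:vdot}
|v-\dot e|\le C\eps\,(1+|v|).
\end{equation}

For a gain $k\ge0$, define a vector $s$ and scalars $y,p,q$ by
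\begin{equation*}
\alpha=\omega_*-ke,\qquad s=\omega-\alpha,\qquad Js=yb+pn+qz.
\end{equation*}
Since $Js\times b=qn-pz$, we have $b\cdot(s\times Js)=q(cp+c_1y)$, where $c_1=n\cdot J^{-1}b$ and
\begin{equation}\label{eq:c}
c(t)=\frac{\sin^2\Omega t}{J_x}+\frac{\cos^2\Omega t}{J_y}-\frac1{J_z}.
\end{equation}
Differentiating $y=b\cdot Js$ turns \eqref{eq:constraint} into
\begin{equation}\label{eq:y}
\dot y=(\Omega+\ell_1)p+\ell_2q+\ell_3y-q(cp+c_1y)+f-\sigma_*,
\end{equation}
where $\ell_i(t,E)$ and $f(t,E)$ are defined by
\begin{gather*}
\ell_1p+\ell_2q+\ell_3y=b\cdot(kJBs-\alpha\times Js-s\times J\alpha),\\
f=b\cdot\big(\omega_*\times J\omega_*-\alpha\times J\alpha
 +kJ(e\times\omega_*-kBe)\big).
\end{gather*}
These functions and their derivatives in $E$ are bounded, and $|f|\le C|e|$. The bounds depend only on $J$, $k$ and $\sup|\omega_*|$.

The following lemma lets us treat $p$ and $q$ as controls. Its second part will be used to discard solutions that remain near a half turn.

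\begin{lemma}(Virtual controls)\label{lem:virtual}
Let $q_0(t)$ be smooth and bounded. Let $p_0(t,E,y)$ be smooth and affine in $y$ with bounded coefficients, and let $\lambda>0$.

(a) There is a smooth, globally defined, time-varying state feedback for \eqref{eq:body}--\eqref{eq:rotor} under which all solutions exist for $t\ge0$, and $\tilde p=p-p_0$, $\tilde q=q-q_0$ and their derivatives are $O(\exp(-\lambda t))$.

(b) Substitute $p=p_0+\tilde p(t)$ and $q=q_0+\tilde q(t)$ in \eqref{eq:y}, and set
\begin{equation}\label{eq:div}
D=k(2\psi-3)+\nabla p_0\cdot J^{-1}n+\partial\dot y/\partial y,
\end{equation}
where $\nabla$ is the body frame gradient in $E$. The initial states for which $y\to0$ and $\int_0^tD\to+\infty$ form a null set.
\end{lemma}
\begin{proof}
Both $\dot E$ and $\dot y$ are functions of $(t,R,\omega)$. Hence so are $\dot{\tilde p}-m$ and $\dot{\tilde q}-M_z$. We can therefore choose first $\dot M_z$ and then $\ddot m$ so that
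\begin{equation*}
(\tfrac{d}{dt}+2\lambda)^2\tilde q=0,\qquad
(\tfrac{d}{dt}+2\lambda)^3\tilde p=0.
\end{equation*}
At each time, $(E,y,\tilde p,\dot{\tilde p},\ddot{\tilde p},\tilde q,\dot{\tilde q})$ is a triangular, and hence global, change of state variables. Equation \eqref{eq:y} becomes affine in $y$ with bounded coefficients, so no solution escapes in finite time. This proves (a).

Fix the initial values of the last five variables. Then $(E,y)$ obeys a time-varying equation on $SO(3)\times\mathbb R$. Left and right invariant vector fields preserve Haar measure, and the field $E\hat e$ has divergence $\tr B$. The divergence of the equation is therefore $D$, and its flow has Jacobian $\exp\int_0^tD$.

The integral of $\mathbf 1_{\{|y(t)|\le1\}}\exp\int_0^tD$ over the initial points is at most the volume of $SO(3)\times[-1,1]$. By Fatou's lemma, the integrand tends to infinity only on a null set. Fubini's theorem gives (b).
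\end{proof}

\subsection{Attitude Tracking at Fixed Rotor Speed}

Fix $\Omega$ and a command. In this subsection constants may depend on these and on $J$. The least attitude error compatible with a rate error $\rho$ is
\begin{equation*}
\mathcal E(\rho)=\inf\Big\{\limsup_{t\to\infty}\eps\ :\
\limsup_{t\to\infty}|v|\le\rho\Big\},
\end{equation*}
where the infimum is over feasible motions and $\inf\emptyset=\infty$. Its behavior depends on the zeros of \eqref{eq:c}, for which there are four cases.
\begin{itemize}
\item[A.] $J_z$ is larger than both $J_x$ and $J_y$, or smaller than both. Then $c$ has no zeros.
\item[B.] $J_z$ lies strictly between $J_x$ and $J_y$. The zeros have order $j=1$.
\item[C.] $J_z$ equals exactly one of $J_x$, $J_y$. The zeros have order $j=2$.
\item[D.] $J_x=J_y=J_z$. Then $c=c_1=0$ identically.
\end{itemize}
In case A define $\rho_*\ge0$, and in the other cases define $\sigma_0$, by
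\begin{equation*}
\rho_*^2=\limsup_{t\to\infty}\frac{2|J^{-1}n|\,|\sigma|}{J_z|c|},
\qquad
\sigma_0=\limsup_{t\to\infty,\ c(t)=0}|\sigma(t)|.
\end{equation*}
The command is \emph{nondegenerate} if $\sigma_0>0$.

\begin{theorem}(Lower bounds at fixed rotor speed)\label{thm:fixed}

(i) If a feasible motion has $\eps\to0$ and $v\to0$, then $\sigma\to0$.

(ii) In case A, $\mathcal E(\rho)>0$ for $0\le\rho<\rho_*$.

(iii) For a nondegenerate command there is $C$ such that, for all $\rho\ge1$,
\begin{equation*}
C\,\mathcal E(\rho)\ge
\begin{cases}
\rho^{-4}&\text{in case B},\\
\rho^{-2}&\text{in case C},\\
\rho^{-1}&\text{in case D}.
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
Take $R_*=R_d$ and $k=0$. Then $s=v$, $f=0$, $\sigma_*=\sigma$, and the $\ell_i$ are functions of time with bounded derivatives. Let $\rho\ge1$ and $0<w\le1$. Suppose that $\eps\le\bar\eps$ and $|v|\le2\rho$ on $\mathcal I=[t_0-w,t_0+w]$. On this interval $|y|\le C\rho$, and $|\dot y|\le C\rho^2$ by \eqref{eq:y}.

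For a $C^1$ vector function $g$ on any subinterval of $\mathcal I$, \eqref{eq:vdot} and an integration by parts give
\begin{equation}\label{eq:parts}
\Big|\int g\cdot v\Big|\le
C\bar\eps\Big(\sup|g|+\int\big(|\dot g|+\rho|g|\big)\Big).
\end{equation}
Multiply \eqref{eq:y} by $\kappa(t)=(w-|t-t_0|)/w^2$, which has integral one, and integrate over $\mathcal I$. We apply \eqref{eq:parts} on each half of $\mathcal I$.
\begin{itemize}
\item The left side is $-\int\dot\kappa\,Jb\cdot v=O(\bar\eps/w^2+\bar\eps\rho/w)$.
\item The terms linear in $(p,q,y)$ contribute $O(\bar\eps/w+\bar\eps\rho)$.
\item The term $c_1qy$ contributes $O(\bar\eps\rho/w+\bar\eps\rho^2)$, as is seen by taking $g=\kappa c_1yJ_zz$.
\item Finally, $\int\kappa\sigma=\sigma(t_0)+O(w)$.
\end{itemize}
It follows that
\begin{equation}\label{eq:key}
|\sigma(t_0)|\le\sup_{\mathcal I}|cpq|
+C\Big(w+\frac{\bar\eps}{w^2}+\frac{\bar\eps\rho}{w}+\bar\eps\rho^2\Big).
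\end{equation}
In case D the first and last terms on the right are absent. Below, $\bar\eps$ is any number greater than $\limsup\eps$, and $t_0\to\infty$.

(i) With $\rho=1$, \eqref{eq:key} gives $\limsup|\sigma|\le C(w+\bar\eps/w^2)$. Let $\bar\eps\to0$ and then $w\to0$.

(ii) Fix $\rho'\in(\rho,\rho_*)$, so that eventually $|v|\le\rho'$. Use the estimates above with $\max(1,\rho_*)$ in place of $\rho$. We have $|\dot y|\le C$, and $|\int_{\mathcal I}y|\le C\bar\eps$ by \eqref{eq:parts}. Hence $|y|\le C(w+\bar\eps/w)$ on $\mathcal I$. Since $J^{-1}n\perp z$,
\begin{equation*}
\begin{split}
\frac{2|J^{-1}n|}{J_z}|pq|&\le p^2|J^{-1}n|^2+\frac{q^2}{J_z^2}\\
&=|v-yJ^{-1}b|^2\le\rho'^2+C|y|.
\end{split}
\end{equation*}
The factor $2|J^{-1}n|/(J_z|c|)$ is bounded and Lipschitz in $t$. Multiplying \eqref{eq:key} by its value at $t_0$ yields
\begin{equation*}
\rho_*^2-\rho'^2\le C(w+\bar\eps/w^2).
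\end{equation*}
A small fixed $w$ now gives a positive lower bound on $\bar\eps$ that does not depend on the motion.

(iii) Let $t_0$ run through the zeros of $c$. In cases B and C we have $\sup_{\mathcal I}|cpq|\le Cw^j\rho^2$. Choose $w=a\rho^{-2/j}$ with $0<a\le1$. Then $w\le1/\rho$, and \eqref{eq:key} becomes
\begin{equation*}
\sigma_0\le C\big(a+\bar\eps\rho^{4/j}/a^2\big).
\end{equation*}
In case D, the choice $w=a$ gives $\sigma_0\le C(a+\bar\eps\rho/a^2)$. In each case the claim follows on fixing $a$ with $Ca\le\sigma_0/2$.
\end{proof}

Part (iii) does not require the spanwise moment to vanish exactly. If neglected effects supply $|b\cdot M|\le\Delta$, the right side of \eqref{eq:key} gains the term $\Delta$. The same orders then hold whenever $\Delta<\sigma_0$.

We next show that the threshold $\rho_*$ and the exponents in cases B and C are exact. Sharpness is not claimed in case D. The controller lets the fuselage coast past the zeros of $c$. Elsewhere it oscillates $p$ and $q$ together, so that the mean of $cpq$ cancels the defect.

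\begin{proposition}(Sharpness at fixed rotor speed)\label{prop:fixed}
Let $\rho>\rho_*$ in case A, and let $\rho$ be sufficiently large in cases B and C. There is a smooth time-varying state feedback under which, from almost every initial state, $\limsup|v|\le\rho$ and
\begin{equation*}
\limsup_{t\to\infty}\eps\le
\begin{cases}
0&\text{in case A},\\
C\rho^{-4}&\text{in case B},\\
C\rho^{-2}&\text{in case C},
\end{cases}
\end{equation*}
with $C$ independent of $\rho$.
\end{proposition}
\begin{proof}
\emph{Target.} In case A put $R_*=R_d$ and $\chi=0$.

In cases B and C let $t_l$ be the zeros of $c$, and let $w>0$ be small. Near $t_l$, write $R_d\exp\hat\eta_l$ for the torque-free motion that has the same attitude and rate as the command at $t_l$. Then $\eta_l(t_l)=\dot\eta_l(t_l)=0$, and each derivative of $\eta_l$ is bounded uniformly in $l$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set
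\begin{gather*}
\chi=\sum_l\chi_0\Big(\frac{t-t_l}{w}\Big),\qquad
\eta=\sum_l\chi_0\Big(\frac{t-t_l}{w}\Big)\eta_l,
\end{gather*}
and $R_*=R_d\exp\hat\eta$. We have $|\eta|\le Cw^2$, $|\dot\eta|\le Cw$ and $|\ddot\eta|\le C$. Hence $\omega_*$ and $\sigma_*$ are bounded uniformly in $w$. On the windows $|t-t_l|\le w$ we have $\sigma_*=0$ and $\chi=1$. Outside them, $|c|\ge w^j/C$.

\emph{Control law.} Take $k=2$. Let $\varsigma$ be a smooth periodic function with mean zero and mean square one. For constants $A,\lambda>0$, apply Lemma \ref{lem:virtual} with
\begin{gather*}
q_0=A\,\varsigma(\phi),\qquad p_0=\frac{h}{Ac}\,\varsigma(\phi),
\qquad \phi=\exp(\lambda t),\\
h=(1-\chi)\big((1+\ell_3)y+f\big)-\sigma_*.
\end{gather*}
Since $h$ vanishes on the windows, $p_0$ is smooth when set to zero there. Also $cp_0q_0=h+h(\varsigma^2-1)$. Equations \eqref{eq:kin} and \eqref{eq:y} become
\begin{equation}\label{eq:avg}
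\begin{split}
\dot\psi&=-2|e|^2+y\,e\cdot J^{-1}b+\cdots,\\
\dot y&=-y+\chi\big((1+\ell_3)y+f\big)+\cdots.
\end{split}
\end{equation}
Each omitted term either contains a factor $\tilde p$ or $\tilde q$, or has the form $g\,\varsigma(\phi)$ or $g\,(\varsigma^2(\phi)-1)$. Here $g(t,E,y)$ is a polynomial in $y$ whose coefficients are bounded, with bounded first derivatives.

We claim that for large $\lambda$, all such terms of degree at most two in $y$ have convergent integrals along every solution. Indeed,
\begin{equation*}
|\dot y|\le\big(C_0+O(\exp(-\lambda t))\big)(1+|y|),
\end{equation*}
where $C_0$ is independent of $\lambda$ and of the solution. Thus $y=O(\exp(C_0t))$. Choose $\lambda>3C_0$. The terms containing $\tilde p$ or $\tilde q$ are then integrable. For the others, $|g|+|\dot g|=O(\exp(3C_0t))$, while $\varsigma$ and $\varsigma^2-1$ have bounded primitives. One integration by parts gains the factor $1/\dot\phi$ and proves the claim.

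\emph{Convergence.} Let $N=\norm{J^{-1}}^2/4$. Using $|f|\le C|e|$ and Young's inequality in \eqref{eq:avg}, we obtain
\begin{equation*}
\begin{split}
\dot\psi&\le-|e|^2+Ny^2+\cdots,\\
\tfrac{d}{dt}y^2&\le-(2-C_1\chi)y^2+|e|^2/(8N)+\cdots,
\end{split}
\end{equation*}
with $C_1$ independent of $w$. The function $\chi$ is periodic, with mean $\bar\chi=O(w)$. For small $w$ we therefore have $C_1\bar\chi\le1$ and
\begin{equation*}
W(t)=\exp\Big(C_1\int_0^t(\bar\chi-\chi)\Big)\in\big[\tfrac34,2\big].
\end{equation*}
In case A simply $W=1$. The function $V=\psi+2NWy^2$ satisfies
\begin{equation*}
\dot V\le-\tfrac12\big(|e|^2+Ny^2\big)+d(t),
\end{equation*}
where $\int_0^\infty d$ converges. Hence $y$ is bounded and $|e|^2+y^2$ is integrable. As $\dot e$ and $\dot y$ are bounded, Barbalat's lemma gives $e\to0$ and $y\to0$. So $\psi$ tends to $0$ or to $2$.

Up to terms with convergent integrals, \eqref{eq:div} reads
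\begin{equation*}
D=4\psi-7+\chi(1+\ell_3).
\end{equation*}
If $\psi\to2$ and $w$ is small, then $\int_0^tD\to+\infty$. By Lemma \ref{lem:virtual}(b), $E\to I$ from almost every initial state. Along these solutions $h+\sigma_*\to0$.

\emph{Errors.} In cases B and C take $A=w^{-j/2}$. Then $\limsup|v|\le C_2w^{-j/2}$ and $\limsup\eps\le Cw^2$, with constants independent of $w$. The choice $w=(C_2/\rho)^{2/j}$ gives the result.

In case A we have $\eps\to0$. Fix $\rho'\in(\rho_*,\rho)$ and take $A=J_z\rho'/\sqrt2$. Let $\varsigma$ be a smoothed square wave with $|\varsigma|\le\rho/\rho'$. For large $t$, the definition of $\rho_*$ gives
\begin{equation*}
p_0^2|J^{-1}n|^2+\frac{q_0^2}{J_z^2}
\le\varsigma^2\Big(\frac{\rho'^2}{2}+\frac{\rho'^2}{2}\Big)\le\rho^2.
\end{equation*}
The left side differs from $|v|^2$ by $o(1)$.
\end{proof}

\begin{corollary}(Inertia criterion)
Every command admits a feasible motion with bounded $\omega$ and $\eps\to0$ if and only if case A holds.
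\end{corollary}
\begin{proof}
Sufficiency follows from Proposition \ref{prop:fixed}. If instead $c(t_0)=0$, take $\omega_d=\sin(\Omega(t-t_0))J^{-1}b(t_0)$. At the times $t_0+2\pi l/\Omega$ we have $c=0$ and $\sigma=\Omega$, so Theorem \ref{thm:fixed}(iii) applies.
\end{proof}

\subsection{Attitude Tracking at High Rotor Speed}

The preceding controller shakes the fuselage and needs unbounded inputs. We now ask what can be achieved when the rate error is small. The command is fixed, $\Omega\to\infty$, and constants no longer depend on $\Omega$. The rms value of a signal is denoted by
\begin{equation*}
[u]=\Big(\limsup_{T\to\infty}\frac1T\int_0^T|u|^2\,dt\Big)^{1/2}.
\end{equation*}

The sharp constants come from a dual pair of problems for the rotor harmonics. For a real sequence $(x_i)_{i\ge1}$ write $x_i^\pm=x_i\pm x_{i+1}$. For $r=0,1,2$ define
\begin{equation*}
\begin{split}
Q_r(x)&=\sum_{i\ge1}i^{2r}\big((J_xx_i^+)^2+(J_yx_i^-)^2\big),\\
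Q_r^*(a)&=\sum_{i\ge1}i^{-2r}\big((a_i^-/J_x)^2+(a_i^+/J_y)^2\big).
\end{split}
\end{equation*}
A sequence is \emph{admissible} if it has finite support and first entry one. Let $S_r$ be the infimum of $Q_r$ over admissible sequences, and put
\begin{equation*}
\gamma_r=2^{-r}\sqrt{2/S_r}.
\end{equation*}

\begin{lemma}(Optimal harmonics)\label{lem:harm}
There are admissible sequences $a$ with $Q_r^*(a)$ arbitrarily close to $4/S_r$. Moreover $\gamma_0=(J_xJ_y)^{-1/2}$, and
\begin{equation*}
\begin{split}
1&\le2(J_x^2+J_y^2)\gamma_1^2\le\pi^2/6,\\
1&\le8(J_x^2+J_y^2)\gamma_2^2\le\pi^4/90.
\end{split}
\end{equation*}
\end{lemma}
\begin{proof}
The form $Q_r(x)$ is comparable to $\sum i^{2r}x_i^2$. In the corresponding Hilbert space it has a minimizer $x$ subject to $x_1=1$, and $Q_r(x)=S_r>0$. Put
\begin{equation*}
a_i=i^{2r}(J_x^2x_i^++J_y^2x_i^-)/S_r.
\end{equation*}
Stationarity in $x_{i+1}$ says that $a_{i+1}=i^{2r}(J_y^2x_i^--J_x^2x_i^+)/S_r$. Therefore
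\begin{equation*}
a_i^-=2i^{2r}J_x^2x_i^+/S_r,\qquad a_i^+=2i^{2r}J_y^2x_i^-/S_r,
\end{equation*}
and $Q_r^*(a)=4/S_r$. Furthermore
\begin{equation*}
2=\sum_i(x_i^+a_i^-+x_i^-a_i^+)=2\sum_i(x_ia_i-x_{i+1}a_{i+1}).
\end{equation*}
Since $\sum i^{-2r}a_i^2<\infty$, we have $x_ia_i\to0$, and so $a_1=1$. Truncating $a$ proves the first claim.

For $r=0$, the $i$th term of $Q_0$ is at least $2J_xJ_y(x_i^2-x_{i+1}^2)$. Equality holds for $x_i=((J_y-J_x)/(J_y+J_x))^{i-1}$. Hence $S_0=2J_xJ_y$.

For $r\ge1$, the sequence $(1,0,\dots)$ gives $S_r\le J_x^2+J_y^2$. Every admissible $x$ has $\sum x_i^-=\sum(-1)^{i-1}x_i^+=1$. The Cauchy--Schwarz inequality then gives $S_r\ge(J_x^2+J_y^2)/\sum i^{-2r}$.
\end{proof}

To connect these sequences with the rotor, identify the rotor plane with $\mathbb R^2$ and let
\begin{equation*}
u(\varphi)=\begin{bmatrix}\cos\varphi\\ \sin\varphi\end{bmatrix},\qquad
Z(\varphi)=\begin{bmatrix}\cos\varphi&\sin\varphi\\
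\sin\varphi&-\cos\varphi\end{bmatrix}.
\end{equation*}
For admissible $x$, the product formulas for sine and cosine give
\begin{equation}\label{eq:G}
\begin{split}
G_x(\varphi)&\coloneqq2u(\varphi)\sum_ix_i\,u((2i-1)\varphi)^T\\
&=I+\sum_i\diag(x_i^+,x_i^-)Z(2i\varphi).
\end{split}
\end{equation}
Conjugating $G_a$ by a quarter turn gives
\begin{equation}\label{eq:H}
H_a(\varphi)=I-\sum_i\diag(a_i^-,a_i^+)Z(2i\varphi).
\end{equation}
The columns of $G_x(\Omega t)$ are parallel to $b$, and those of $H_a(\Omega t)$ are parallel to $n$.

We use two averaging rules. First, distinct harmonics are orthogonal, and for a fixed vector $\mu$ the mean of $|\diag(d_1,d_2)Z(2i\varphi)\mu|^2$ over $\varphi$ is $\frac12(d_1^2+d_2^2)|\mu|^2$. Second, suppose that a trigonometric polynomial in $\Omega t$ multiplies a fixed bounded function with bounded derivative. Integration by parts shows that, in an average over $[0,T]$ with $T\ge1$, the polynomial can be replaced by its mean at a cost $O(1/\Omega)$.

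\begin{theorem}(Lower bounds at high rotor speed)\label{thm:fast}
Let $[\mu]>0$. For each $\Omega$ choose any feasible motion with bounded $\omega$. Then
\begin{equation}\label{eq:rate}
\liminf_{\Omega\to\infty}\Omega[v]\ge\gamma_1[\mu].
\end{equation}
If $[v]\to0$ as $\Omega\to\infty$, then also
\begin{equation}\label{eq:others}
\liminf_{\Omega\to\infty}[\dot v]\ge\gamma_0[\mu],\qquad
\liminf_{\Omega\to\infty}\Omega^2[\eps]\ge\gamma_2[\mu].
\end{equation}
\end{theorem}
\begin{proof}
Any sequence of rotor speeds that violates \eqref{eq:rate} has $[v]\to0$, so we may assume this throughout. Fix an admissible $x$ and put $g(t)=G_x(\Omega t)\mu(t)$. Since $g$ is parallel to $b$, \eqref{eq:constraint} gives
\begin{equation*}
g\cdot(M_r+J\dot v+\omega_d\times Jv+v\times J\omega_d+v\times Jv)=0.
\end{equation*}
Write $\langle\cdot\rangle_T$ for the average over $[0,T]$. The mean of $G_x$ is $I$, so $\langle g\cdot M_r\rangle_T=\langle|\mu|^2\rangle_T+O(1/\Omega)$. Thus
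\begin{equation}\label{eq:pair}
[\mu]^2\le L+o(1),\qquad
L=\limsup_{T\to\infty}|\langle Jg\cdot\dot v\rangle_T|.
\end{equation}
We estimate $L$ in three ways. The first is the Cauchy--Schwarz inequality. For the second we integrate by parts once. For the third we then replace $v$ by $\dot e$, using \eqref{eq:vdot}, and integrate by parts again. The boundary terms disappear as $T\to\infty$ because $v$ and $e$ are bounded. The results are
\begin{gather*}
L\le[Jg][\dot v],\qquad L\le[J\dot g][v],\\
L\le\big([J\ddot g]+C\Omega(1+[v])\big)[\eps].
\end{gather*}
By \eqref{eq:G} and the averaging rules,
\begin{equation*}
[Jg^{(r)}]=\Omega^r\big(2^r\sqrt{Q_r(x)/2}\,[\mu]+o(1)\big),\qquad r=1,2.
\end{equation*}
For $r=0$ we first remove the mean part of $g$. Integration by parts gives $\limsup_T|\langle J\mu\cdot\dot v\rangle_T|\le C[v]$, which improves the first estimate to
\begin{gather*}
L\le[J(g-\mu)][\dot v]+o(1),\\
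[J(g-\mu)]=\sqrt{Q_0(x)/2}\,[\mu]+o(1).
\end{gather*}
Substitution in \eqref{eq:pair} proves each of the three bounds with the constant $2^{-r}\sqrt{2/Q_r(x)}$. Taking the supremum over $x$ gives $\gamma_r$.
\end{proof}

The hypothesis $[v]\to0$ cannot be dropped from the attitude bound, as case A of Proposition \ref{prop:fixed} shows.

\begin{proposition}(Sharpness at high rotor speed)\label{prop:fast}
Fix $\delta>0$ and one of the quantities $[\dot v]$, $\Omega[v]$, $\Omega^2[\eps]$, and let $r=0,1,2$ respectively. For every sufficiently large $\Omega$ there is a smooth time-varying state feedback under which, from almost every initial state, $\limsup|v|=O(1/\Omega)$ and the chosen quantity is at most $\gamma_r[\mu]+\delta$.
\end{proposition}
\begin{proof}
Fix an admissible $a$. Let $X(\varphi)$ be the matrix trigonometric polynomial of mean zero with $\diag(J_x,J_y)X''=H_a-I$. Take the target
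\begin{equation*}
R_*=R_d\exp\hat\eta,\qquad \eta=\Omega^{-2}X(\Omega t)\mu(t).
\end{equation*}
Then
\begin{equation}\label{eq:target}
\begin{split}
\omega_*-\omega_d&=\Omega^{-1}X'\mu+O(\Omega^{-2}),\\
\dot\omega_*-\dot\omega_d&=X''\mu+O(\Omega^{-1}).
\end{split}
\end{equation}
The remainders are smooth functions of $(t,\Omega t,1/\Omega)$, so a time derivative costs at most a factor $\Omega$. In the rotor plane the target requires the moment $H_a\mu+O(1/\Omega)$. Since $H_a\mu\perp b$, we get $\sigma_*=O(1/\Omega)$ and $\dot\sigma_*=O(1)$.

Fix $k\ge2$. For large $\Omega$ we have $\Omega+\ell_1\ge\Omega/2$. Apply Lemma \ref{lem:virtual} with $\lambda=1$ and
\begin{equation}\label{eq:law}
q_0=0,\qquad p_0=\frac{\sigma_*-f-(1+\ell_3)y}{\Omega+\ell_1}.
\end{equation}
Equation \eqref{eq:y} becomes $\dot y=-y+O(\exp(-t))(1+|y|)$. Hence $y\to0$ and $\dot y\to0$. For large $t$ it follows that
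\begin{equation*}
|s|\le C_0\Omega^{-2}+C_k|e|/\Omega,
\end{equation*}
where $C_0>0$ is independent of $k$. When $\Omega$ is large, \eqref{eq:kin} therefore gives
\begin{equation*}
\dot\psi=-k|e|^2+e\cdot s\le-\tfrac k2|e|^2+C_0\Omega^{-2}|e|.
\end{equation*}
So $\psi$ decreases at a uniform rate while $|e|\ge4C_0/(k\Omega^2)$. The set $|e|\le4C_0/(k\Omega^2)$ has one component near $\psi=0$ and one near $\psi=2$, and every solution eventually stays in one of them. In the second component, \eqref{eq:div} gives $D=k-1+O(1/\Omega)+o(1)$. By Lemma \ref{lem:virtual}(b), almost every solution ends in the first.

For these solutions and large $t$,
\begin{equation*}
\norm{R-R_*}\le\frac{8C_0}{k\Omega^2},\qquad
\omega-\omega_*=O(\Omega^{-2}).
\end{equation*}
Thus $\dot E$ and $p_0$ are $O(\Omega^{-2})$, while $\dot f=O(\Omega^{-1})$ and $\dot\ell_1=O(\Omega)$. Differentiating \eqref{eq:law} gives $\dot p_0=O(\Omega^{-1})$, and hence $\dot\omega-\dot\omega_*=O(\Omega^{-1})$.

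By \eqref{eq:H}, \eqref{eq:target} and the averaging rules, the chosen quantity is at most
\begin{equation*}
2^{-r}\sqrt{Q_r^*(a)/2}\,[\mu]+8C_0/k+o(1)
\end{equation*}
as $\Omega\to\infty$. Choose $a$ by Lemma \ref{lem:harm}, then $k$ large, and then $\Omega$ large.
\end{proof}

\section{Numerical Results}

The vehicle data in \cite{raj1} are $(J_x,J_y,J_z)=(0.095,0.397,0.303)$ kg\,m$^2$ and a rotor speed of 1500 rpm. The test command is a sinusoidal roll of amplitude 20 deg at 1 Hz, for which $[\mu]\approx0.926$ N\,m.

These inertias fall in case B. The function $c$ vanishes when the blades are about 18 deg from the roll axis. The defect is a nonzero multiple of $\sin(2\pi t)\cos\Omega t$, and each zero of $c$ recurs every 0.02 s, so the command is nondegenerate. In the two-bladed model, therefore, no controller can track this maneuver asymptotically with bounded angular velocity, even in attitude alone.

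To evaluate Theorem \ref{thm:fast}, we minimize $Q_r$ one entry at a time, starting from a large index. This gives $S_r=(J_x^2+J_y^2)T_1$ with
\begin{equation*}
T_i=1-\frac{\xi^2}{1+(1+1/i)^{2r}T_{i+1}},\qquad
\xi=\frac{J_y^2-J_x^2}{J_y^2+J_x^2}.
\end{equation*}
For $r=0,1,2$ we find $T_1\approx0.453$, $0.782$ and $0.945$. Table \ref{tab:floor} lists the leading order errors. It also lists those of a rotor disc whose tilt varies slowly, which corresponds to $a=(1,0,\dots)$. The entries are evaluations of the asymptotic formulas, not simulations.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|}
\hline
rms error & Slowly tilting disc & Optimum\\
\hline
Angular acceleration (rad/s$^2$) & 7.1 & 4.8\\
\hline
Angular rate (deg/s) & 1.29 & 0.66\\
\hline
Attitude (deg) & 0.0041 & 0.0019\\
\hline
\end{tabular}
\caption{Leading order errors for the roll maneuver. Each row is optimized separately.}
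\label{tab:floor}
\end{table}

In this regime, higher harmonic pitch can roughly halve the rate and attitude ripple and can do no better. The attitude bound is tiny, and we do not offer it as an explanation of the flight errors reported in \cite{raj1}. The acceleration bound is substantial: it is $\sqrt{J_x/J_y}\approx49\%$ of the commanded rms acceleration. This matters because the controller of \cite{raj1} feeds back angular acceleration.

\section{Conclusion}

Exact tracking of arbitrary commands, which holds for the tip path plane model, does not extend to the two-bladed model considered here. At a fixed rotor speed, the position of the yaw inertia among the principal inertias decides whether attitude alone can be tracked with bounded rates. For non-spherical inertia we obtained the exact threshold or, for nondegenerate commands, the exact order of the trade-off. At high rotor speed and vanishing rate error we obtained sharp rms constants for all principal inertias. The sharp trade-off for spherical inertia remains open, as do the effects of a varying rotor speed and of limits on the blade pitch.

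\end{document}
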